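# Minority Rule in the Penalized Estimation of Multiple Subject Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-VAR estimator splits each subject's transition matrix into a common and a unique part, and its common effect is a weighted median of the individual estimates. This suggests that a majority of subjects decides which paths are common. We show that the suggestion fails when the series length $N$ is below the number of variables $d$. We compute how many added subjects it takes to make the common effect arbitrarily large. For stable Gaussian subjects the required fraction is of order $\sqrt{N/(d\log(ed/N))}$, apart from a term contributed by the penalty on the common effect. No norm penalty chosen subject by subject raises this above $\sqrt{N/d}$, whatever the data. Choosing the penalties jointly restores a constant breakdown point in polynomial time. In an illustrative example, a vanishing minority of sparse, stable processes ruins the average forecast of the remaining subjects.

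## Introduction

Studies that collect intensive longitudinal data (ILD) often record many variables on few occasions, and some participants behave very differently from the rest. The multi-VAR approach of Fisher, Kim, Fredrickson and Pipiras (2022) is designed for such samples. It estimates a vector autoregression (VAR) for every subject at once and shrinks these models toward a common effect. We ask two questions about it. First, how many subjects does it take to overrule the others about what is common? Second, if a small minority is enough, can the penalties be chosen to prevent this?

### Common Effects as Medians

Following Gross and Tibshirani (2016) and Ollier and Viallon (2017), Fisher et al. observe that each common path is a weighted median of zero and the individual estimates of that path. A median cannot be carried away by a minority. But the individual estimates depend in turn on the common effect. With fewer occasions than variables, a subject's data leave many directions unconstrained, and the subject can follow the common effect in those directions at no cost. Such short series are among the method's intended uses. In the simulations of Fisher et al., some cross-validation windows have about ten occasions and thirty variables.

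### Outlying Subjects in Multiple-Subject Estimation

Duan and Wang (2023) prove that shrinkage toward a center tolerates a constant fraction of outlying tasks when the designs are well conditioned, which requires $N\ge d$. Tian, Li and Avella Medina (2026) show, in a Gaussian location model, that many penalized estimators have a contamination error that grows with the dimension. Kim, Fisher and Pipiras (2025) aggregate debiased individual VAR estimates with a redescending loss, which relies on each subject being estimable alone.

Kim (2026) allows singular designs. His transfer guarantee requires every Gram matrix, outliers included, to be at most $B$ times the average inlier Gram matrix, and the outlier fraction to be $O(1/B)$. When that average has full rank, taking traces gives $B\ge d/N$. The guarantee then covers a fraction of order at most $N/d$. To our knowledge, the breakdown point of such estimators for $N<d$ has not been determined.

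### Foundations of the Proposed Approach

We use the breakdown point of Donoho and Huber (1983), with whole subjects as the added observations. Our exact formula is of the type known for least absolute deviations regression (He, Jurečková, Koenker & Portnoy, 1990; Mizera & Müller, 1999). Our bound for general penalties is a multiple-occasion counterpart of the $d^{-1/2}$ bound of Maronna, Bustos and Yohai (1979) for generalized M-estimators. The main technical work is to evaluate the formula for dependent designs, with matching bounds for all $1\le N\le d$. Our remedy adapts spectral reweighting (Steinhardt, Charikar & Valiant, 2018; Pensia, Jog & Loh, 2020) to the subjects' row spaces. Proofs are in the Appendix.

## Breakdown of Multiple-Subject Penalized VAR

### The multi-VAR Criterion

We consider VAR(1) models. Each subject supplies $x_1,\dots,x_{N+1}\in\mathbb R^d$. For subject $k$, let $X_k$ be the $N\times d$ matrix with rows $x_1',\dots,x_N'$, and let $E_k$ be its row space. The multi-VAR criterion separates over the $d$ equations, all of which use the design $X_k$. We therefore treat the first equation, whose response $y_k$ holds the first coordinates of $x_2,\dots,x_{N+1}$. The estimator minimizes

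$$
\sum_k\Big\{\frac1N\|y_k-X_k(\mu+\Delta_k)\|_2^2+\lambda_{2,k}\|\Delta_k\|_1\Big\}+\lambda_1\|\mu\|_1, \tag{1}
$$

where $\lambda_1>0$, and the individual estimates are $\hat B_k=\hat\mu+\hat\Delta_k$. The *standard* multi-VAR has $\lambda_{2,k}=\lambda_2>0$ for all $k$.

Fix the data of $K$ *regular* subjects and add $m$ subjects with arbitrary series of the same length. The estimator *breaks down* if $\hat\mu$ is unbounded as the added series vary. All statements below hold for every choice of minimizer.

### The Voting Weight of a Subject

Suppose the common effect moves by $v$. The cheapest unique effect that restores subject $k$'s fitted values has size

$$
\|v\|_{(k)}=\min\{\|\Delta\|_1:X_k\Delta=X_kv\}=\max\{g'v:g\in E_k,\ \|g\|_\infty\le1\}, \tag{2}
$$

where the second form follows by duality. We may think of $\|v\|_{(k)}/\|v\|_1$ as the subject's voting weight in direction $v$. The average weight in the weakest direction is

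$$
\kappa=\min_{v\ne0}\frac1K\sum_{k=1}^K\frac{\|v\|_{(k)}}{\|v\|_1}\in[0,1].
$$

**Theorem 1.** *Let $m^*=\lambda_1/\lambda_2+K\kappa$. The standard multi-VAR does not break down if $m<m^*$, and it breaks down if $m>m^*$. If $m^*<m\le K$, the estimate $\hat B_k$ of some regular subject is also unbounded.*

When $\lambda_1/\lambda_2=o(K)$, the critical share of the combined sample is thus $\kappa/(1+\kappa)+o(1)$. If every $X_k$ has full column rank, then $\kappa=1$ and the majority rules. If $KN<d$, the designs share a null vector and $\kappa=0$.

### Other Penalties

One might hope that another norm, or a leverage weight for each subject, would keep $\kappa$ large. Consider any rule that assigns a norm $\nu_E$ to each subspace $E$ of dimension at most $N$, and replace $\lambda_{2,k}\|\Delta_k\|_1$ in (1) by $\nu_{E_k}(\Delta_k)$. Put

$$
n_E(v)=\min\{\nu_E(\Delta):\Delta-v\perp E\},\qquad \bar n(v)=\sup_E n_E(v),\qquad m_0=\sup_{v\ne0}\frac{\lambda_1\|v\|_1}{\bar n(v)}.
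$$

For the standard multi-VAR, $m_0=\lambda_1/\lambda_2$.

**Theorem 2.** *For every such rule and all regular data, the estimator breaks down if $m>m_0+K\sqrt{N/d}$.*

## Selection of the Penalty Parameters

By Theorem 2, a subject's penalty must depend on more than its own row space. Fisher et al. allow $\lambda_{2,k}$ to vary, but hold it constant in their analyses. We use this freedom as follows. Let $P_k$ be the orthogonal projection onto $E_k$, and choose weights for all $K+m$ subjects by the semidefinite program

$$
\min_w\ \lambda_{\max}\Big(\sum_kw_kP_k\Big)\quad\text{subject to}\quad 0\le w_k\le1,\quad \sum_kw_k=\tfrac34(K+m). \tag{3}
$$

A minority can move the common effect only along directions that its row spaces capture, and (3) limits the total weight behind any one direction. The program uses only the row spaces and the total number of subjects.

For $1\le N\le d$, write

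$$
\Lambda=\log(ed/N),\qquad s=N/\Lambda.
$$

The *weighted* multi-VAR is (1) with $\lambda_{2,k}=\lambda_2w_k$. The *capped* weighted multi-VAR also replaces $\|\Delta_k\|_1$ by

$$
\nu(\Delta)=\min_\Theta\big\{\|\Delta-\Theta\|_1+\sqrt{d/\Lambda}\,\|\Theta\|_2\big\}. \tag{4}
$$

This is a sparse-plus-dense penalty in the spirit of Chernozhukov, Hansen and Liao (2017). Its dual unit ball is $\{g:\|g\|_\infty\le1,\ \|g\|_2\le\sqrt{d/\Lambda}\}$. Since $d/\Lambda\ge N$, it equals the $\ell_1$ norm on all vectors with at most $N$ nonzero entries. Both estimators solve convex programs. Once $\hat\mu$ is found, each $\Delta_k$ can be refitted with the ordinary penalty.

## Performance Evaluation

### Design

We evaluate the estimators analytically under the following condition.

**(A)** The regular subjects are independent, centered, stationary Gaussian VAR(1) processes. For each subject, the eigenvalues of the spectral density, over all frequencies, differ by a factor of at most $L^2$.

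Condition (A) holds, for example, if $\|\Phi_k\|_{\rm op}\le\phi<1$ and the innovation covariances have bounded condition numbers. The transition matrices $\Phi_k$ need not be equal or sparse. Throughout, $c$ and $C$ are positive constants that depend only on $L$ and may change from line to line.

### The Standard multi-VAR

**Theorem 3.** *Assume (A), $1\le N\le d$ and $KN\ge Cd$. With probability at least $1-Ce^{-c\sqrt{Nd}}$,*

$$
c\sqrt{\frac{N}{d\log(ed/N)}}\ \le\ \kappa\ \le\ C\sqrt{\frac{N}{d\log(ed/N)}}.
$$

The condition on $KN$ is necessary up to its constant. Recruiting more subjects does not change the order of $\kappa$. When each subject's variables are independent AR(1) series with the same parameters, we can also find the limiting constant.

**Theorem 4.** *Suppose the regular subjects are independent stationary Gaussian processes with transition matrices $\phi_kI$ and innovation covariances $\sigma_k^2I$, where $|\phi_k|<1$ and $\sigma_k>0$. Let $K,d\to\infty$ and $N/d\to\delta\in(0,1)$. Then $\kappa$ converges in probability to*

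$$
\kappa(\delta)=\sup\Big\{\frac{\mathbb EH}{\|H\|_\infty}:\ \mathbb E(Z-H)^2<\delta\Big\},
$$

*where $Z$ is standard normal and $H$ ranges over bounded random variables.*

No relation between the growth rates of $K$ and $d$ is needed. Numerical evaluation gives $\kappa(1/2)\approx0.49$ and $\kappa(1/10)\approx0.15$. The corresponding critical shares of the sample are about 33% and 13%.

### The Weighted multi-VAR

**Theorem 5.** *Under the assumptions of Theorem 3, and with the same probability, the following hold for all $\lambda_1,\lambda_2>0$. The weighted multi-VAR does not break down if $m\le cK/\log(ed/N)$. The capped weighted multi-VAR does not break down if $m\le cK$.*

The second statement gives a constant breakdown point even with one transition per subject. It places no restriction on the designs of the added subjects.

## An Illustrative Example

The construction behind Theorem 1 sends an observation to infinity. We now show that the same threshold matters when every subject is a stable Gaussian VAR with bounded coefficients.

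Let all subjects be independent, with $\mathcal N(0,I)$ innovations. The regular subjects have $\|\Phi_k\|_{\rm op}\le0.9$ and no path into variable 1. Each added subject follows

$$
x_{2,t}=\varepsilon_{2,t},\qquad x_{j,t}=\tfrac12x_{2,t-1}+\varepsilon_{j,t}\quad(j\ge3),\qquad x_{1,t}=\tfrac12\sum_{j\ge3}x_{j,t-1}+\varepsilon_{1,t}.
$$

Its transition matrix is nilpotent, and fewer than $2d$ of the $d^2$ entries are nonzero.

**Theorem 6.** *Let $d\to\infty$ with $\log d=o(N)$, $N=o(d)$ and $d=o(KN)$. Suppose that $d^{-1/2}\le\lambda_2\le1$, $m\le K/2$ and $\lambda_1/\lambda_2+K\sqrt{s/d}=o(m)$. With probability tending to one, the standard multi-VAR satisfies*

$$
\sum_{j\ge3}\max(\hat\mu_j,0)\ge\frac d4,\qquad \frac1K\sum_{k=1}^K\|\hat B_k\|_2^2\ge\frac d{256}.
$$

*If also $m\le cK$ and $\lambda_2=s^{-1/2}$, the capped weighted multi-VAR satisfies $\|\hat\mu\|_1\le C\sqrt d$ with probability tending to one.*

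When $\lambda_1/\lambda_2=o(K)$, the conditions allow $m/K\to0$. Paths that almost nobody has are then reported as common, with average absolute size at least $1/4$. The regular subjects inherit them. Their stationary covariances dominate $I$, so their one-step mean squared forecast error for variable 1, on an independent realization, averages at least $1+d/256$. Forecasting zero would give an error of 1.

## Discussion

The common effect of the multi-VAR is a median of estimates, but it is decided by majority only when each subject can resist a change in every direction. For short series and the weakest direction, an average subject casts about $\sqrt{N/(d\log(ed/N))}$ of a vote. Changing the norm can recover at most the logarithmic factor. Comparing row spaces across subjects recovers a constant fraction of the vote.

Several limitations remain. We hold the penalty parameters fixed rather than cross-validating them, and we do not cover the adaptive multi-VAR. Our results concern data in their original units. Standardizing each series keeps $\hat\mu$ bounded and rules out our constructions, although it also rescales a shared coefficient differently for each subject. Finally, breakdown is a coarse measure. We do not claim that the weighted estimators have optimal bias, or that their breakdown point reaches one half.

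## Appendix

**Profile losses**: For a subject with data $(X,y)$ whose unique effect is penalized by a nonnegative multiple $\pi$ of a norm, define

$$
\rho(\mu)=\min_\Delta\{N^{-1}\|y-X(\mu+\Delta)\|_2^2+\pi(\Delta)\},\qquad n(v)=\min\{\pi(\Delta):X\Delta=Xv\}.
$$

Then $\rho\ge0$, and $\hat\mu$ minimizes $F(\mu)=\lambda_1\|\mu\|_1+\sum_k\rho_k(\mu)$. The seminorm $n$ vanishes on $\ker X$, so $n(v)\le A\|Xv\|_2$ for some finite $A$. We have

$$
|\rho(\mu+v)-\rho(\mu)|\le n(v),\qquad \rho(\mu)\ge n(\mu)-\|y\|_2^2/N-NA^2/2. \tag{5}
$$

The first bound follows by shifting $\Delta$. For the second, let $r=y-X(\mu+\Delta)$. Then $n(\mu)\le\pi(\Delta)+A\|y\|_2+A\|r\|_2$, and we apply $Az\le z^2/N+NA^2/4$ to each of the last two terms.

**Causing breakdown**: In the setting of Theorem 2, write $n_k=n_{E_k}$. We claim that breakdown occurs whenever some $E$ and $v$ satisfy

$$
m\,n_E(v)>\lambda_1\|v\|_1+\sum_{k=1}^Kn_k(v). \tag{6}
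$$

Here $v$ is not orthogonal to $E$. Give every added subject a series in which $x_1,\dots,x_{N-1}$ span $E\cap v^\perp$, the point $x_N\in E$ has $x_N'v=1$, and $x_{N+1}=Me_1$. Its row space is $E$, and its response is $y_0+MXv$ with $y_0$ free of $M$. Its profile loss is therefore $\rho_0(\mu-Mv)$ for a fixed function $\rho_0$. By (5), as $M\to\infty$,

$$
mMn_E(v)-m\,n_E(\hat\mu)-O(1)\le F(\hat\mu)\le F(Mv)\le M\Big\{\lambda_1\|v\|_1+\sum_{k=1}^Kn_k(v)\Big\}+O(1).
$$

Hence $n_E(\hat\mu)\to\infty$, which proves the claim.

**Proof of Theorem 1**: If $m>m^*$, let $v$ attain $\kappa$ and let $E$ be spanned by $\operatorname{sign}(v)$. By (2), $n_E(v)=\lambda_2\|v\|_1$, so (6) holds.

If $m<m^*$, use $F(\hat\mu)\le F(0)$. Apply the first bound in (5) to the added subjects and the second to the regular subjects. This bounds $\lambda_2(m^*-m)\|\hat\mu\|_1$ by a quantity that does not depend on the added data.

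Finally, if $\hat\mu_j>0$, more than half of all subjects have $\hat B_{k,j}\ge\hat\mu_j$. Otherwise, lowering $\mu_j$ with every $\hat B_k$ fixed would reduce (1). Thus

$$
\#\{k\le K:\hat B_{k,j}\ge\hat\mu_j\}>(K-m)/2. \tag{7}
$$

The case $\hat\mu_j<0$ is symmetric, and the last assertion follows. ∎

**Proof of Theorem 2**: If $\bar n(v)=\infty$ for some $v$, then (6) holds for any $m\ge1$ and a suitable $E$. Otherwise $\bar n$ is a norm, since $n_E(v)>0$ for nonzero $v\in E$. We argue as in the computation of the 2-summing norm of the identity (Garling & Gordon, 1971).

By John's (1948) theorem, there is a Euclidean norm $|\cdot|\ge\bar n$ together with points $v_i$ and weights $c_i>0$ such that $\bar n(v_i)=|v_i|=1$ and $\sum_ic_i\,v_i\otimes v_i=I$. In particular, $\sum_ic_i=d$. Let $\Pi_k$ be the orthogonal projection, for this inner product, whose kernel is $\ker X_k$. Then $n_k(v)=n_k(\Pi_kv)\le|\Pi_kv|$, and so

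$$
\sum_ic_i\,n_k(v_i)^2\le\operatorname{tr}\Pi_k\le N.
$$

Averaging over $k$ and using the Cauchy–Schwarz inequality, some $v=v_i$ has $\sum_kn_k(v)\le K\sqrt{N/d}$. Also $\lambda_1\|v\|_1\le m_0$. Choosing $E$ with $n_E(v)$ close to $\bar n(v)=1$ gives (6). ∎

**One direction**: Rescaling a design does not change its row space. Under (A), we may therefore assume

$$
I\preceq\operatorname{Cov}(\operatorname{vec}X_k)\preceq L^2I
$$

(Basu & Michailidis, 2015, Proposition 2.3). Define the norm

$$
J(v)=\min_{v=a+b}\{\|a\|_1+\sqrt s\,\|b\|_2\}.
$$

Since $s\le d$, we have $J(v)\ge\sqrt{s/d}\,\|v\|_1$.

*Lemma 1. For fixed $v\ne0$ and $0<\eta\le1/2$, we have $\mathbb P\{\|v\|_{(k)}\le\eta J(v)\}\le(C\eta)^N$.*

*Proof.* Drop the index $k$ and scale $v$ so that $J(v)=1$. By duality there is $f$ with $\|f\|_\infty\le1$, $\|f\|_2\le\sqrt s$ and $f'v=1$. Let $Q=I-vf'$. Since $\|v\|_2\le\max(1,s^{-1/2})$ and $|f_j|\le\min(1,s^{1/2})$, every column of $Q$ has length at most 2. Let $\mathcal P\subset\mathbb R^N$ be the convex hull of the points $\pm XQe_j$.

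Suppose $X\Delta=Xv$ with $\|\Delta\|_1\le\eta$. Then $(1-f'\Delta)Xv=XQ\Delta$ and $|f'\Delta|\le1/2$. Hence $Xv\in2\eta\mathcal P$.

The covariance bound lets us write $X=\xi f'/\|f\|_2+X_0$, with $\xi\sim\mathcal N(0,I_N)$ independent of $X_0$. As $f'Q=0$, the set $\mathcal P$ depends only on $X_0$. Given $X_0$, the vector $Xv=\xi/\|f\|_2+X_0v$ has density at most $s^{N/2}$. The probability in question is therefore at most $(2\eta\sqrt s)^N\,\mathbb E\operatorname{vol}(\mathcal P)$.

Let $R=\max_j\|XQe_j\|_2$. Each $XQe_j$ is Gaussian with covariance at most $4L^2I$. A Chernoff bound and a union bound give $\mathbb P\{R^2>16L^2(N+\log d+z)\}\le e^{-z}$, so $(\mathbb ER^N)^{1/N}\le C\sqrt{N+\log d}$.

The symmetric convex hull of $d\ge N$ points of length at most $R$ in $\mathbb R^N$ satisfies $\operatorname{vol}^{1/N}\le CR\sqrt\Lambda/N$ (Carl & Pajor, 1988). It also satisfies $\operatorname{vol}^{1/N}\le CR/\sqrt N$, as it lies in a ball of radius $R$. Use the first bound if $N\ge\log d$. Otherwise use the second, noting that then $\log d\le2\Lambda$. In both cases $\mathbb E\operatorname{vol}(\mathcal P)\le(C/\sqrt s)^N$. ∎

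**All directions**: The next lemma supplies the event used in Theorems 3, 5 and 6.

*Lemma 2. Under the assumptions of Theorem 3, with probability at least $1-Ce^{-c\sqrt{Nd}}$, the following hold for every $v$.*

*(a) $\sum_{k\le K}\|v\|_{(k)}^2\le CKs\|v\|_2^2$.*

*(b) $\sum_{k\le K}\|P_kv\|_2^2\le CK(N/d)\|v\|_2^2$.*

*(c) At least $0.9K$ regular subjects satisfy both $\|v\|_{(k)}\ge cJ(v)$ and $\|g\|_2\le C\sqrt{d/\Lambda}\,\|g\|_\infty$ for all $g\in E_k$.*

*If $N\le c_0d$, for a small constant $c_0$, the subjects in (c) also satisfy $\|z\|_{(k)}\le C\|X_kz\|_2/\sqrt\Lambda$ for all $z$.*

*Proof.* If $N>c_0d$, then (a), (b) and the condition on $g$ hold for any data. In that case call every subject typical. If $N\le c_0d$, call a subject typical when, for all unit vectors $u\in\mathbb R^N$,

$$
\|X'u\|_\infty\ge\sqrt\Lambda/4,\qquad \sqrt d/4\le\|X'u\|_2\le C_1\sqrt d. \tag{8}
$$

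We bound the probability that (8) fails by the usual argument for random polytopes (Litvak, Pajor, Rudelson & Tomczak-Jaegermann, 2005). A Gaussian $n\times d$ matrix whose entries have joint covariance at most $L^2I$ has operator norm at most $C(\sqrt n+\sqrt d)$, except with probability $2e^{-d}$. This gives the upper bound in (8).

Write $X=G+X_1$, where $G$ has independent standard normal entries and is independent of $X_1$. Fix $u$ and condition on $X_1$. The coordinates of $X'u$ are then independent normals with unit variance. Each exceeds $\sqrt\Lambda/2$ in absolute value with probability at least $ce^{-\Lambda/4}\ge c(N/d)^{1/4}$. For small $c_0$, Chernoff's bound shows that at least $N$ coordinates do so, and that $\|X'u\|_2\ge\sqrt d/2$, except with probability $2\exp(-cd^{3/4}N^{1/4})$.

Take a union bound over a net of the unit sphere with mesh $\sqrt{N/d}/(4C_1)$. The net has at most $e^{CN\Lambda}$ points, which the last bound absorbs when $c_0$ is small. Moving from a net point to a nearby $u$ changes $X'u$ by at most $\sqrt N/4$ in Euclidean norm. One of the $N$ large coordinates therefore changes by at most $1/4$. Thus (8) holds except with probability $Ce^{-c\sqrt{Nd}}$.

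By Markov's inequality, at most $Ks/(100d)$ subjects are atypical, except with probability of the same form. By (2) and (8), a typical subject satisfies the condition on $g$ and

$$
\|v\|_{(k)}\le4\|X_kv\|_2/\sqrt\Lambda,\qquad \|P_kv\|_2\le4\|X_kv\|_2/\sqrt d.
$$

The operator norm bound for the stacked designs gives $\sum_k\|X_kv\|_2^2\le CKN\|v\|_2^2$. For atypical subjects use $\|v\|_{(k)}^2\le d\|v\|_2^2$ and $\|P_kv\|_2\le\|v\|_2$. Summing proves (a) and (b).

For (c), combine (a) with $\|a\|_{(k)}\le\|a\|_1$ to obtain

$$
\sum_{k\le K}\|v\|_{(k)}^2\le C_2^2KJ(v)^2. \tag{9}
$$

Fix $\eta$ so that the bound in Lemma 1 is at most $e^{-100N}$. Take a net of $\{J=1\}$ with mesh $\eta/(10C_2)$ in the norm $J$ and at most $e^{Cd}$ points. At a given net point $v_0$, the probability that $K/25$ or more subjects have $\|v_0\|_{(k)}\le\eta$ is at most $2^Ke^{-4KN}$. Since $KN\ge Cd$, this happens at no net point, except with probability $e^{-d}$.

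Now let $J(v)=1$ and let $v_0$ be a nearest net point. By (9), at most $K/25$ subjects have $\|v-v_0\|_{(k)}>\eta/2$. Discarding both exceptional sets and the atypical subjects leaves at least $0.9K$ subjects with $\|v\|_{(k)}\ge\eta/2$. ∎

**Proof of Theorem 3**: Lemma 2(a) with $v=(1,\dots,1)'$ gives $\kappa\le C\sqrt{s/d}$. Lemma 2(c) and $J(v)\ge\sqrt{s/d}\,\|v\|_1$ give the reverse bound. ∎

**Proof of Theorem 4**: The columns of $X_k$ are independent and identically distributed Gaussian vectors, so $E_k$ is a uniformly distributed subspace of dimension $N$. For $\|v\|_1=1$ and $\tau>0$, (2) shows that $\|v\|_{(k)}\ge\tau$ exactly when $E_k$ contains a nonzero point of the convex cone

$$
\mathcal C=\{g:g'v\ge\tau\|g\|_\infty\}.
$$

Let $D=\mathbb E\operatorname{dist}^2(G,\mathcal C)$, with $G\sim\mathcal N(0,I_d)$. We use Theorem I of Amelunxen, Lotz, McCoy and Tropp (2014). For $z>0$, it says that the intersection is nonzero with probability at least $1-4e^{-z^2/(8d)}$ if $N\ge D+z$, and at most $4e^{-z^2/(8d)}$ if $N\le D-z$.

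First let $0<\tau<\kappa(\delta)$. Choose $H$ with $\mathbb E(Z-H)^2<\delta$ and $\mathbb EH>\tau\theta$, where $\theta=\|H\|_\infty$. By conditioning on $Z$ we may take $H=h(Z)$, and by sign symmetry we may take $v\ge0$. Put $g_j=\theta$ for the at most $\sqrt d$ indices with $v_j>d^{-1/2}$, and $g_j=h(G_j)$ otherwise. Then $g'v$ has mean at least $\mathbb EH$ and variance at most $\theta^2d^{-1/2}$, so $\mathbb P(g\notin\mathcal C)=O(d^{-1/2})$. When $g\notin\mathcal C$, use $0\in\mathcal C$. This gives $D\le d\,\mathbb E(Z-H)^2+o(d)$, uniformly in $v$.

Consequently $\mathbb P(\|v\|_{(k)}<\tau)\le4e^{-\gamma d}$ for some $\gamma>0$ and all large $d$. Take an $\epsilon$-net of the $\ell_1$ sphere. The probability that more than $\epsilon K$ subjects fail at some net point is at most

$$
(3/\epsilon)^d\,2^K(4e^{-\gamma d})^{\epsilon K}\to0.
$$

Since $\|\cdot\|_{(k)}\le\|\cdot\|_1$, we obtain $\kappa\ge(1-\epsilon)\tau-\epsilon$ with probability tending to one.

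Next let $\kappa(\delta)<\tau\le1$. Let $\delta_\tau$ be the squared $L^2$ distance from $Z$ to the closed convex cone $\{H:\mathbb EH\ge\tau\|H\|_\infty\}$. By definition $\delta_\tau\ge\delta$. If equality held, the nearest point $H$ would be nonzero, since $\delta<1$. Moving it slightly toward a sufficiently accurate truncation of $Z$ would reduce the distance while keeping $\mathbb EH/\|H\|_\infty>\kappa(\delta)$, a contradiction. Hence $\delta_\tau>\delta$.

Take $v=(1,\dots,1)'/d$. For $g\in\mathcal C$, a uniformly chosen coordinate of $g$ is a random variable in this cone. Couple the same coordinate of $G$ optimally with $Z$. Then

$$
d^{-1/2}\operatorname{dist}(G,\mathcal C)\ge\sqrt{\delta_\tau}-W,
$$

where $W$ is the 2-Wasserstein distance between the empirical law of $G$ and $\mathcal N(0,1)$. As $W\to0$ in probability, $D\ge(\delta_\tau-o(1))d$. So $\mathbb P(\|v\|_{(k)}\ge\tau)\to0$, and Markov's inequality gives $\kappa\le\tau+o_P(1)$. ∎

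**Proof of Theorem 5**: Work on the event of Lemma 2, with $m\le K/3$. Equal weights on the regular subjects alone are feasible in (3). By Lemma 2(b), the solution therefore has

$$
\lambda_{\max}\Big(\sum_kw_kP_k\Big)\le CKN/d.
$$

The regular subjects carry total weight at least $\frac34(K+m)-m\ge\frac23K$. Thus the set $\mathcal G$ supplied by Lemma 2(c) for $v=\hat\mu$ carries weight at least $K/2$.

Let $n_k$ be the seminorm in (5) for the penalty actually used, including the factor $\lambda_2w_k$. For $k\in\mathcal G$ we have $n_k\ge c\lambda_2w_k\|\cdot\|_{(k)}$. For the capped penalty, this holds because a constant multiple of each feasible $g$ in (2) lies in the dual ball of (4). Hence

$$
\sum_{k\in\mathcal G}n_k(\hat\mu)\ge c_1\lambda_2KJ(\hat\mu).
$$

Write $\hat\mu=a+b$, attaining $J(\hat\mu)$. Put $\zeta=\Lambda$ for the weighted estimator and $\zeta=1$ for the capped one. Since $X_kP_kb=X_kb$, every subject satisfies

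$$
n_k(\hat\mu)\le\lambda_2w_k\big\{\|a\|_1+\sqrt{\zeta d/\Lambda}\,\|P_kb\|_2\big\}.
$$

By Cauchy–Schwarz and the eigenvalue bound, $\sum_{k>K}w_k\|P_kb\|_2\le C\sqrt{mKN/d}\,\|b\|_2$. Therefore

$$
\sum_{k>K}n_k(\hat\mu)\le\lambda_2\big(m+C\sqrt{\zeta mK}\big)J(\hat\mu)\le\tfrac12c_1\lambda_2KJ(\hat\mu),
$$

provided $m\le cK/\zeta$.

Choose $A_k$ with $\lambda_2\|z\|_{(k)}\le A_k\|X_kz\|_2$ for all $z$. Then $A_k$ is valid in (5) for any weight and either penalty. Combining $F(\hat\mu)\le F(0)$ with (5) and $0\le\rho_k$, $\rho_k(0)\le\|y_k\|_2^2/N$ gives

$$
\tfrac12c_1\lambda_2KJ(\hat\mu)\le\frac2N\sum_{k\le K}\|y_k\|_2^2+\frac N2\sum_{k\in\mathcal G}A_k^2. \tag{10}
$$

The right side is bounded in terms of the regular data alone. ∎

**Proof of Theorem 6**: Let $\beta=\frac12(0,0,1,\dots,1)'$. Each added subject has $y=X\beta+\varepsilon$, and each regular $y_k$ is pure noise. By (5), Lemma 2(a) and $\lambda_2\sqrt{sd}\ge1$, with probability tending to one,

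$$
F(\beta)\le\lambda_1d+C\lambda_2K\sqrt{sd}+CK=o(m\lambda_2d). \tag{11}
$$

Consider one added subject and the even-numbered rows of its design. In these rows, column $j\ge3$ equals $f/2+e^{(j)}$, where $f=(\varepsilon_{2,t-1})_{t\text{ even}}$ and $e^{(j)}=(\varepsilon_{j,t})_{t\text{ even}}$. Columns 1 and 2 involve $\varepsilon_2$ only at even times, and $\varepsilon_j$, $j\ge3$, only at odd times. They are therefore independent of $f$ and of all the $e^{(j)}$.

Let $u$ be the shortest vector supported on the even rows that is orthogonal to columns 1 and 2 and has $u'f=1$. Then $\|u\|_2^{-2}$ is chi-squared with $\lfloor N/2\rfloor-2$ degrees of freedom, and $u$ is independent of the $e^{(j)}$. Put $g=X'u$. Since $\log d=o(N)$, with probability tending to one,

$$
g_1=g_2=0,\qquad 0.45\le g_j\le0.55\quad(j\ge3),\qquad N\|u\|_2^2\le3,\qquad \|\varepsilon\|_2^2\le2N.
$$

By Markov's inequality, these hold for at least half of the added subjects, with probability tending to one. For such a subject, use $\|r\|_2^2/N\ge\lambda_2u'r-N\lambda_2^2\|u\|_2^2/4$ and $\|\Delta\|_1\ge g'\Delta$ to obtain

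$$
\rho(\mu)\ge\lambda_2\Big\{0.225(d-2)-0.55\sum_{j\ge3}\max(\mu_j,0)-C\Big\}.
$$

If the sum is less than $d/4$, then $F(\mu)\ge0.04\,m\lambda_2d$ for large $d$. By (11), such a $\mu$ is not a minimizer. This proves the first inequality.

By (7) and $m\le K/2$, it follows that $K^{-1}\sum_{k\le K}\|\hat B_k\|_1\ge d/16$. The second inequality follows by Cauchy–Schwarz.

For the capped estimator, the last part of Lemma 2 allows $A_k=C\lambda_2/\sqrt\Lambda$ in (10). Thus $J(\hat\mu)\le C(\lambda_2^{-1}+\lambda_2s)\le C\sqrt s$, and $\|\hat\mu\|_1\le\sqrt{d/s}\,J(\hat\mu)\le C\sqrt d$. ∎
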